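# One Pool, log N Scales: a Conservation Law for Exploration and Exploitation in Ex²MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ex²MCMC resamples its next state from a pool of $N$ particles, whose dependence can be tuned between global and local moves. We determine how much this tuning can achieve. Take a Bayesian model with additive Gaussian noise and use the prior as the proposal. As the noise level varies, plot the efficiency of the resampling step against the information in the data. For every coupling of the particles that does not depend on the noise level or the data, the area under this curve is at most $\log N$. It equals $\log N$ whenever the forward map separates the particles. Among reversible samplers that choose from $N-1$ target-independent candidates, the supremum of the area is $N-1$. In a Gaussian model it is approached by Multiple-Try Metropolis and by a slice sampler with one parallel round of evaluations. A loss also occurs on a fixed target. On a one-dimensional funnel with $L\ge\log N$ scales, the best translation-invariant coupling has relaxation time of order $(L/\log N)^3$, and a bounded number of MALA rejuvenation steps does not lower this order. The slice sampler achieves $O(L^2)$ with $O(L)$ candidates.

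## 1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm mixes well only if its moves match the length scale of the target $\Pi$. This scale is usually unknown, and it may change across the state space. With parallel hardware, a natural response is to try many candidates at once, some near the current state and some far from it.

Lagutin et al. (2021) develop this idea in Ex²MCMC. The current state is placed in a pool of $N$ particles with a common marginal $\Lambda$. One particle is selected according to its importance weight, and a local rejuvenation kernel may follow. The particles can be coupled in any way, and the coupling is meant to balance exploration against exploitation. The method also avoids the second batch of evaluations needed by Multiple-Try Metropolis (MTM; Liu et al., 2000). For dependent particles, that paper proves invariance but gives no convergence rate. We ask how much a better coupling could gain, and what is lost by resampling from a single pool.

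The answer comes from a constraint on the geometry of the pool. Any particle could be the current state, so each needs a neighbour at every scale that the sampler is to serve. A set with this property at $k$ well-separated scales has about $2^k$ points or more. We turn this observation into an identity.

**Contributions** Our results are the following.

- We prove a conservation law for the resampling step (Theorem 3). It holds for every prior, square-integrable forward map and target-independent coupling, under additive Gaussian noise. Tuning the coupling moves a budget of $\log N$ between noise levels and cannot enlarge it.
- In a Gaussian model, we show that this law and a monotonicity property are asymptotically the only constraints (Theorem 5).
- We show that the best budget for reversible samplers with $N-1$ target-independent candidates is $N-1$ (Theorem 7). Ex²MCMC needs at least $e^{N-1}$ particles to match it.
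- We find the optimal convergence rate, up to universal constants, on a funnel with $L\ge\log N$ scales (Theorem 8). Here the coupling must be translation invariant but may be tuned to the target. The bound extends to MALA rejuvenation.

## 2 A conservation law for Ex²MCMC

### 2.1 From dependent proposals to Dirichlet forms

Let $\Lambda$ be a probability measure on a standard Borel space $\mathbb X$. The target is $\Pi=w\Lambda$, with $w>0$ and $\Lambda(w)=1$. For $N\ge2$, a *coupling* is a probability measure $\Lambda_N$ on $\mathbb X^N$ whose marginals all equal $\Lambda$. We write $Q_i(x,\cdot)$ for the conditional law of the other particles given $X^i=x$.

> **Algorithm 1: Resampling step $P_N$ of Ex²MCMC, from state $x$**
> 1. Draw $U$ uniformly in $[N]$, set $X^U=x$, and draw the other particles from $Q_U(x,\cdot)$.
> 2. Draw $I$ with probabilities $\omega_i=w(X^i)/\sum_j w(X^j)$, and return $X^I$.

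Independent particles give iterated sampling importance resampling (i-SIR). The full Ex²MCMC kernel is $P_N$ followed by a $\Pi$-invariant rejuvenation kernel, which we reintroduce in Section 4.

For a $\Pi$-invariant kernel $P$ and a vector-valued function $f$, set
$$\mathcal E_P(f)=\frac12\iint|f(x')-f(x)|^2\,\Pi(dx)P(x,dx').$$
Variances of vectors are summed over coordinates. We write $\mathrm{Gap}(P)=\inf_f\mathcal E_P(f)/\mathrm{Var}_\Pi(f)$, and $\rho(P)$ for the spectral radius of $P$ on centred functions in $L^2(\Pi)$. If $P$ is reversible and positive semidefinite, then $\mathrm{Gap}(P)=1-\rho(P)$.

**Lemma 1.** *The kernel $P_N$ is $\Pi$-reversible and positive semidefinite. If $x\sim\Pi$ in Algorithm 1, then*
$$\mathcal E_{P_N}(f)=\mathbb E\,\mathrm{Var}\big(f(X^U)\mid X^{1:N}\big)=\frac1{2N}\int\frac{\sum_{i,j}w(x^i)w(x^j)|f(x^i)-f(x^j)|^2}{\sum_kw(x^k)}\,\Lambda_N(dx^{1:N}).\tag{1}$$
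*If step 2 is replaced by any transition from $U$ to $I$ that preserves $(\omega_i)$, the Dirichlet form is at most twice (1).*

All proofs are in the Supplementary Material. Note that (1) is linear in the coupling.

### 2.2 From Dirichlet forms to entropy

We now let the target range over the posteriors of a Bayesian model with prior $\Lambda$.

**A1.** The map $h:\mathbb X\to\mathbb R^p$ is measurable and not $\Lambda$-a.s. constant, and $\Lambda(|h|^2)<\infty$. For $t\ge0$, the target $\Pi_t$ is the law of $X$ given
$$Y_t=\sqrt t\,h(X)+Z,\qquad X\sim\Lambda,\quad Z\sim\mathcal N(0,\mathrm I_p)\text{ independent}.$$

The target is random through $Y_t$. Its mean distance from the proposal is the mutual information $H(t)=\mathbb E\,\mathrm{KL}(\Pi_t\|\Lambda)$.

We use the I-MMSE relation (Guo et al., 2005, Theorem 2). For a square-integrable random vector $\xi$ independent of $Z$,
$$I(\xi;\sqrt t\,\xi+Z)=\frac12\int_0^t\mathrm{mmse}_\xi(u)\,du,\qquad \mathrm{mmse}_\xi(u)=\mathbb E\,\mathrm{Var}(\xi\mid\sqrt u\,\xi+Z).\tag{2}$$
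In particular, $dH(t)=\frac12\mathbb E\,\mathrm{Var}_{\Pi_t}(h)\,dt$.

**Definition 2 (Profile, efficiency and area).** Let a sampler $P$ assign an invariant kernel to each target $\Pi_t$. Its profile, efficiency and area are
$$D_P(t)=\mathbb E\,\mathcal E_P(h),\qquad e_P(t)=\frac{D_P(t)}{\mathbb E\,\mathrm{Var}_{\Pi_t}(h)},\qquad A(P)=\int_0^\infty e_P\,dH=\frac12\int_0^\infty D_P(t)\,dt.$$

Thus $2D_P$ is the expected squared jump of $h$. The efficiency is one minus the lag-one autocorrelation of $h$, pooled over the data, and independent sampling from the target has efficiency one.

**Theorem 3.** *Assume A1, and let $\Lambda_N$ be any coupling that does not depend on $(t,Y_t)$. Then $D_{P_N}$ is nonincreasing and*
$$A(P_N)=\int\mathrm{Ent}\Big(\frac1N\sum_{i=1}^N\delta_{h(x^i)}\Big)\Lambda_N(dx^{1:N})\le\log N,$$
*where $\mathrm{Ent}$ is the Shannon entropy. Equality holds if and only if $h(X^1),\dots,h(X^N)$ are almost surely distinct.*

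The identity holds for every $N$ and in every dimension. Independent, antithetic, stratified and hierarchical pools all have the same area, provided that $h$ separates their particles. The reason is that, given the pool, resampling decodes the index $U$ from the observation $Y_t$, and this index has entropy $\log N$. By Lemma 1, no other selection rule that preserves the pool weights has area above $2\log N$.

**Corollary 4.** *Under the assumptions of Theorem 3, for every $T>0$ there is $t\in(0,T]$ such that $e_{P_N}(t)\le\log N/H(T)$. For this $t$, with positive probability over the data, $\mathrm{Gap}(P_N)\le\log N/H(T)$.*

### 2.3 Attainable profiles for Gaussian proposals

The *Gaussian model* is A1 with $\Lambda=\mathcal N(0,\mathrm I_d)$ and $h(x)=x$. In this model $H(t)=\frac d2\log(1+t)$ and $e_P(t)=(1+t)D_P(t)/d$.

For $\sigma\in(0,1]$, the *star coupling* is
$$X^i=\sqrt{1-\sigma^2}\,\eta+\sigma W^i,$$
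where $\eta,W^1,\dots,W^N$ are independent standard Gaussian vectors. This is the Gaussian construction of Lagutin et al. (2021) with $\epsilon=1$. A *star mixture* draws one random $\sigma$ for the whole pool.

**Theorem 5.** *Consider the Gaussian model.*

*(i) For fixed $N\ge2$ and $d\ge1$, as $T\to\infty$,*
$$\sup_{\Lambda_N}\ \inf_{0\le t\le T}e_{P_N}(t)=(1+o(1))\frac{\log N}{H(T)},$$
*and star mixtures achieve this value asymptotically.*

*(ii) Let $\varphi$ be a nonincreasing probability density on $(0,\infty)$. If $N\to\infty$ and $d/\log N\to\infty$, there are star mixtures such that $D_{P_N}/(2\log N)\to\varphi$ in $L^1(0,\infty)$.*

Part (i) shows that the constant in Corollary 4 is sharp. Part (ii) is a converse to Theorem 3: in this limit, every profile of full area that the theorem allows is attained. Elaborate couplings therefore offer nothing beyond choosing one scale at random in each iteration.

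### 2.4 Related Work

The i-SIR kernel is studied by Andrieu et al. (2010, 2018), and its combination with local moves by Lagutin et al. (2021) and Samsonov et al. (2022). Selection from a dependent pool goes back to Tjelmeland (2004); see also Calderhead (2014). The star coupling gives the multiproposal preconditioned Crank–Nicolson (pCN) algorithm of Glatt-Holtz et al. (2024). Carigi et al. (2026) prove dimension-free convergence of that algorithm for bounded Lipschitz log-likelihoods. They also observe numerically that more proposals make it more robust to tuning. Theorem 3 puts an exact limit on robustness of this kind.

The closest limitation results are those of Pozza and Zanella (2024). They show that $K$ candidates improve a reversible sampler by at most a factor $K$. For Gaussian random-walk candidates and well-conditioned log-concave targets, they bound the gap by $O((\log K+\log d)^2/d)$. These bounds are the same for all selection rules, so they do not distinguish pool samplers from MTM. Glatt-Holtz et al. (2026) list the comparison of these two families as open. Theorems 3 and 7 settle it for the area criterion.

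Chatterjee and Diaconis (2018) show that importance sampling needs $\log N\approx\mathrm{KL}(\Pi\|\Lambda)$ when the log-weight concentrates. Theorem 3 shows what remains of this threshold under arbitrary dependence. The representation of entropy as an integral of the MMSE is due to Guo et al. (2005); our contribution is to identify the integrand with the Dirichlet form of Ex²MCMC. Theorem 5(ii) uses Shannon's random coding argument.

Randomized step sizes are analysed by Grazzi et al. (2026). The cost of spreading one step distribution over many scales appears in the blind search bounds of Dietzfelbinger et al. (2011). The slice sampler below is not new: it is the crumb procedure of Neal (2003) with non-adaptive crumbs. It is closely related to delayed rejection (Tierney and Mira, 1999), which Modi et al. (2024) apply to funnels.

## 3 Samplers beyond a single pool

An *$N$-point sampler* draws $N-1$ candidates from a kernel that does not depend on the target. It then moves to one of them or stays put. The choice may depend on the target in any way, provided that the resulting kernel is $\Pi$-reversible. This class contains $P_N$ and the two samplers below.

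For the first, fix a joint law of latent variables $(\eta_1,\dots,\eta_{N-1})$ and $X\sim\Lambda$. Write $\Lambda(\cdot\mid\eta_{1:k})$ for the conditional law of $X$ given the first $k$ of them.

> **Algorithm 2: Nested slice step $S_N$, from state $x$**
> 1. Draw $\eta_{1:N-1}$ from its law given $X=x$.
> 2. Independently for each $k<N$, draw $X_k\sim\Lambda(\cdot\mid\eta_{1:k})$. Evaluate all $w(X_k)$ in parallel.
> 3. Draw $V$ uniformly in $(0,w(x))$. Return the first $X_k$ with $w(X_k)>V$, or $x$ if there is none.

An iteration uses the same number of evaluations as Algorithm 1, also in one round. The difference is that a move to $X_k$ discards the finer candidates, so they need not look plausible from $X_k$. Let $\mathbb X_v=\{w>v\}$, and let $\Gamma_k$ be the law of $(x,X_k)$ when $x\sim\Lambda$.

**Lemma 6.** *The kernel $S_N$ is $\Pi$-reversible and positive semidefinite, and*
$$\mathcal E_{S_N}(f)\ge\frac14\int_0^\infty\max_{k<N}\iint_{\mathbb X_v\times\mathbb X_v}|f(x)-f(x')|^2\,\Gamma_k(dx,dx')\,dv.$$

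In the Gaussian model, fix $\theta>1$ and take $\eta_k=X+(\theta^k-\theta^{k-1})^{-1/2}\xi_k$ with independent standard Gaussian $\xi_k$. Then $\Lambda(\cdot\mid\eta_{1:k})$ has covariance $\theta^{-k}\mathrm I_d$. We call the resulting sampler $S_{N,\theta}$.

The second sampler, $M_{N,\theta}$, is MTM with one try per scale (Casarin et al., 2013). Let $G_k$ be the $\Lambda$-reversible pCN kernel with correlation $1-\theta^{-k}$. Draw $X_j\sim G_j(x,\cdot)$ independently for $j<N$, and select $k$ with probability proportional to $\theta^{-k}w(X_k)$. Set $X'_k=x$ and draw $X_j'\sim G_j(X_k,\cdot)$ for $j\ne k$. Accept $X_k$ with probability
$$1\wedge\frac{\sum_j\theta^{-j}w(X_j)}{\sum_j\theta^{-j}w(X_j')}.$$
This kernel is reversible (Pozza and Zanella, 2024, Proposition 1).

**Theorem 7.** *(i) Under A1, every $N$-point sampler $P$ satisfies $A(P)\le N-1$.*

*(ii) In the Gaussian model, for all $N\ge2$ and $d\ge1$,*
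$$\lim_{\theta\to\infty}A(S_{N,\theta})=\lim_{\theta\to\infty}A(M_{N,\theta})=N-1.$$

*(iii) In the Gaussian model, $e_{S_{N,2}}(t)\ge1/(20d)$ whenever $d(1+t)\le2^{N-1}$.*

Part (iii) shows that the separation also holds in the worst case over a range of noise levels. Suppose that $N-1\ge2\log_2d$. By Corollary 4, every coupling has efficiency at most $4\log_2N/\{d(N-1)\}$ somewhere in the range of (iii). The slice sampler therefore gains a factor of order at least $N/\log N$ at the same cost per iteration.

## 4 A funnel example

Theorem 3 concerns a family of targets, so one might hope to escape it by tuning the coupling to the target at hand. This can fail when one target contains many scales.

Let $\mathbb X=\mathbb R/2\mathbb Z$, let $|x|\in[0,1]$ be the distance to $0$, and let $\Lambda$ be uniform. For $L\ge1$, set
$$r(x)=\max(|x|,e^{-L}),\qquad w(x)=\frac1{(L+1)\,r(x)},\qquad s(x)=-\log r(x).$$
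Under $\Pi$, the depth $s$ has density $1/(L+1)$ on $[0,L)$ and an atom of mass $1/(L+1)$ at $L$. As in the funnel of Neal (2003), the logarithm of the local scale is spread over a long interval.

A coupling is *translation invariant* if shifting all particles by the same amount preserves its law. It may otherwise depend on the target in any way. We allow the following rejuvenation kernels.

**A2.** The kernel $R$ is a mixture, with state-independent weights, of Metropolis–Hastings kernels with proposals $x+b(x)+\sigma Z$. Here $\sigma>0$, $Z\sim\mathcal N(0,1)$ and $|b(x)|\le\sigma^2/r(x)$.

This covers random-walk Metropolis and MALA with any fixed or randomized step size. Below, $c,C>0$ denote universal constants, which may change from line to line, and $\ell=\log(eN)$.

**Theorem 8.** *Let $L\ge1$ and $N\ge2$.*

*(i) Assume A2, let $m\ge0$ be an integer, and let $\Lambda_N$ be translation invariant. The Ex²MCMC kernel $K_N=P_NR^m$ satisfies*
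$$1-\rho(K_N)\le C\,\frac{\ell^3+m}{L^3}.$$
*The same bound holds for any $\rho$ such that $\|K_N^k(x,\cdot)-\Pi\|_{\mathrm{TV}}\le M(x)\rho^k$ for all $k$ and $x$, with $\Pi(M)<\infty$. For an arbitrary coupling, these bounds hold for some translate of $\Pi$.*

*(ii) If $N\le e^L$, some translation-invariant coupling satisfies $1-\rho(P_N)\ge c\,\ell^3/L^3$.*

*(iii) If $N\ge2L+1$, a translation-invariant nested slice sampler satisfies $1-\rho(S_N)\ge c/L^2$.*

Part (i) limits every $V$-geometric rate of the form proved by Lagutin et al. (2021). For large $L$, matching the slice sampler requires either $\exp(cL^{1/3})$ particles or $cL$ sequential local steps per iteration. The slice sampler uses one round of about $2L$ evaluations.

The example also covers the Gaussian couplings of that paper. Take $\Lambda$ centred and isotropic Gaussian on $\mathbb R^d$, $d\ge2$, and apply $w$ and $s$ to the angle $\arg(x_1+\mathrm ix_2)/\pi$. A rotation-invariant coupling induces a translation-invariant coupling of the angles, and (1) with $f=s$ depends only on the angles. Hence (i) holds with $m=0$ for every choice of their parameters $(\epsilon,a)$.

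## 5 Conclusions

Resampling from one pool of $N$ particles provides a budget of $\log N$, which the coupling can only distribute among scales. Reversible samplers with the same candidate count can have a budget arbitrarily close to $N-1$, and one parallel round suffices. On a funnel, the pool constraint leads to a relaxation time cubic in the number of scales, while a quadratic one is achievable. Our lower bounds do not cover proposals that learn the location of the target, as FlEx²MCMC does. It would be interesting to know how quickly such adaptation can overcome them.

# Supplementary Material

**Notations** We write $\phi_v$ for the density of $\mathcal N(0,v\mathrm I)$, with $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function. We will use
$$\int_0^\infty2\Phi(-\sqrt u/2)\,du=\int_0^\infty\mathbb P(4\chi_1^2>u)\,du=4.\tag{3}$$

## A Proofs of the results of Section 2

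### A.1 Proof of Lemma 1

If $x\sim\Pi$, the law of $(U,X^{1:N})$ is $N^{-1}w(x^u)\Lambda_N(dx^{1:N})$. Given the pool, $U$ and $I$ are therefore independent with common law $(\omega_i)$. This gives reversibility and (1). It also gives $\langle f,P_Nf\rangle=\mathbb E|\bar f|^2\ge0$, where $\bar f=\sum_i\omega_if(X^i)$.

Under any other rule that preserves $(\omega_i)$, both indices still have conditional law $(\omega_i)$. The last claim then follows from
$$\tfrac12|f(X^U)-f(X^I)|^2\le|f(X^U)-\bar f|^2+|f(X^I)-\bar f|^2.\qquad\square$$

### A.2 Proofs of Theorem 3 and Corollary 4

Draw $Y_t$, then $x\sim\Pi_t$, and run Algorithm 1. By Bayes' rule, we may equivalently draw $x\sim\Lambda$ and set $Y_t=\sqrt t\,h(x)+Z$.

Step 1 does not use $(t,Y_t)$. Hence $Z$ is independent of $(U,X^{1:N})$, and this pair has law $N^{-1}\Lambda(dx^u)Q_u(x^u,\cdot)=N^{-1}\Lambda_N$. Thus $U$, $X^{1:N}$ and $Z$ are independent, $U$ is uniform, and $Y_t=\sqrt t\,h(X^U)+Z$. Applying (1) conditionally on $Y_t$ gives
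$$D_{P_N}(t)=\mathbb E\,\mathrm{Var}\big(h(X^U)\mid X^{1:N},Y_t\big)=\int\mathrm{mmse}_{h(x^U)}(t)\,\Lambda_N(dx^{1:N}).\tag{4}$$

The MMSE is nonincreasing in $t$, because a noisier observation can be simulated from a less noisy one. For a fixed pool, $\xi=h(x^U)$ takes finitely many values. Nearest-point decoding and Fano's inequality give $I(\xi;\sqrt t\,\xi+Z)\to\mathrm{Ent}(\xi)$ as $t\to\infty$. By (2),
$$\frac12\int_0^\infty\mathrm{mmse}_\xi(t)\,dt=\mathrm{Ent}(\xi).$$
Integrating (4) with Tonelli's theorem proves the identity. The entropy is at most $\log N$, with equality exactly when the $N$ values are distinct.

For the corollary, set $\gamma=\log N/H(T)$. If $e_{P_N}>\gamma$ on $(0,T]$, then $A(P_N)>\log N$, a contradiction. So there is $t$ with $\mathbb E[\mathcal E_{P_N}(h)-\gamma\mathrm{Var}_{\Pi_t}(h)]\le0$. The bracket is nonpositive with positive probability. On that event, some nonconstant coordinate of $h$ has Rayleigh quotient at most $\gamma$. $\square$

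### A.3 Proof of Theorem 5

Let $D_\sigma$ be the profile of the star coupling. The MMSE is unchanged by translation, so (4) and Theorem 3 give
$$D_\sigma(t)=\sigma^2D_1(\sigma^2t),\qquad0<D_1\le d,\qquad\int_0^\infty D_1(u)\,du=2\log N.\tag{5}$$

**(i)** The upper bound is Corollary 4. For the lower bound, fix $\delta\in(0,1)$ and choose $b>1$ with $\int_{1/b}^bD_1\ge2(1-\delta)\log N$. With probability $\delta$, take $\sigma=1$. Otherwise, take $\log\sigma^2$ uniform on $[-\log(bT),0]$. For $b\le t\le T$,
$$tD_{P_N}(t)\ge\frac{1-\delta}{\log(bT)}\int_{t/(bT)}^tD_1(u)\,du\ge\frac{2(1-\delta)^2\log N}{\log(bT)}.$$
For $t\le b$, we have $e_{P_N}(t)\ge\delta D_1(b)/d$, a positive constant independent of $T$. Let $T\to\infty$ and then $\delta\to0$.

**(ii)** First let $\varphi=\tau^{-1}\mathbf 1_{(0,\tau)}$. Put $v=N^{2/d}-1$ and $\sigma^2=\min(1,v/\tau)$. Since $v\to0$, eventually $\sigma^2=v/\tau$, and (5) gives
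$$\frac{D_\sigma}{2\log N}\le\frac{1+o(1)}\tau.\tag{6}$$

Next we bound the mass beyond $\tau$. Let $Y=\sqrt v\,W^U+Z$ and $\lambda_j=\phi(Y-\sqrt v\,W^j)/\phi_{1+v}(Y)$. By (2) and (5), $\frac12\int_\tau^\infty D_\sigma$ is the conditional entropy of $U$ given $(W^{1:N},Y)$. For $j\ne U$, the conditional mean of $\lambda_j$ given $(U,W^U,Y)$ is one. Jensen's inequality yields
$$\frac12\int_\tau^\infty D_\sigma=\mathbb E\log\frac{\sum_j\lambda_j}{\lambda_U}\le\mathbb E\log\Big(1+\frac N{\lambda_U}\Big)\le\log2+\mathbb E|\log\lambda_U-\log N|.$$
By the choice of $v$,
$$\log\lambda_U-\log N=\tfrac12\{|Y|^2/(1+v)-|Z|^2\}.$$
This variable is centred, with variance $dv/(1+v)\le d\log(1+v)=2\log N$. The probability density $D_\sigma/(2\log N)$ therefore has mass $o(1)$ beyond $\tau$. Together with (6), this proves convergence to $\varphi$ in $L^1$.

A general nonincreasing density is a mixture $\int\tau^{-1}\mathbf 1_{(0,\tau)}\,\mu(d\tau)$, where $\mu(d\tau)=-\tau\,d\varphi(\tau)$. Draw $\tau\sim\mu$ and use the corresponding $\sigma$. Profiles are linear in the coupling, and the $L^1$ distance between two densities is at most $2$. Dominated convergence completes the proof. $\square$

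## B Proofs of the results of Section 3

### B.1 Proof of Lemma 6

At stationarity, $(x,V)$ has law $\mathbf 1_{\mathbb X_v}(x)\Lambda(dx)\,dv$. We may thus take $x\sim\Lambda$, insert this indicator, and integrate over $v$.

Fix $v$ and $k$, and condition on $(\eta_{1:k},X_{1:k-1})$. Then $x$ and $X_k$ are independent with common law $\mu=\Lambda(\cdot\mid\eta_{1:k})$. There are two cases.

If no earlier candidate lies in $\mathbb X_v$, the moves to $X_k$ have law $\mu\otimes\mu$ restricted to $\mathbb X_v\times\mathbb X_v$. This measure is symmetric and positive semidefinite. Summing over $k$, integrating, and adding the holding term proves the first two claims. In this case, the conditional contribution to $\mathcal E_{S_N}(f)$ is at least
$$J=\frac12\iint_{\mathbb X_v\times\mathbb X_v}|f(x)-f(x')|^2\,\mu(dx)\mu(dx').$$

Otherwise, the chain moves to an earlier candidate $z$, which is fixed by the conditioning. The contribution is $\frac12\int_{\mathbb X_v}|f-f(z)|^2d\mu$. This is at least $J/2$, because the mean minimizes the squared error:
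$$J\le\mu(\mathbb X_v)\int_{\mathbb X_v}|f-f(z)|^2d\mu.$$

In both cases the contribution is at least $J/2$. Take expectations, maximize over $k$, and integrate over $v$. $\square$

### B.2 Proof of Theorem 7

**(i)** The first step is the comparison argument of Pozza and Zanella (2024, Theorem 1). Let $\nu(dx,dx')$ be the sum of the $N-1$ joint laws of $x\sim\Lambda$ and one candidate. Let $\bar\nu$ be the average of $\nu$ and its transpose, and set $\alpha=d\nu/d\bar\nu$. The transpose has density $2-\alpha$, and $\bar\nu$ has mass $N-1$. Off the diagonal, $\Pi(dx)P(x,dx')\le w(x)\nu(dx,dx')$. By reversibility,
$$\Pi(dx)P(x,dx')\le\min\{\alpha w(x),(2-\alpha)w(x')\}\,\bar\nu(dx,dx').$$

The density of $Y_t$ at $y$, multiplied by $w(x)$, equals $\phi(y-\sqrt t\,h(x))$. With $\Delta=|h(x)-h(x')|$, averaging over the data gives
$$D_P(t)\le\frac12\iint\Delta^2\int\min\big\{\alpha\,\phi(y-\sqrt t\,h(x)),\,(2-\alpha)\,\phi(y-\sqrt t\,h(x'))\big\}\,dy\,d\bar\nu.$$
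Bound the minimum by its first term on the half-space of points closer to $\sqrt t\,h(x')$, and by its second term elsewhere. The inner integral is then at most $2\Phi(-\sqrt t\,\Delta/2)$. Integrating over $t$ and using (3) gives $A(P)\le N-1$.

**(ii)** As in Appendix A.2, take $x\sim\Lambda$ and $Y_t=\sqrt t\,x+Z$, with $Z$ independent of $x$ and of all candidates. For both samplers, $\Delta_j=X_j-x$ has law $\mathcal N(0,2\theta^{-j}\mathrm I_d)$. The weight ratios are
$$\beta_j=\frac{w(X_j)}{w(x)}=\exp\big(\sqrt t\,\langle Z,\Delta_j\rangle-t|\Delta_j|^2/2\big).$$
They satisfy
$$\mathbb E\beta_j=1,\qquad\log\beta_j\le|Z|^2-t|\Delta_j|^2/4,\qquad\mathbb E[1\wedge\beta_j\mid\Delta_j]=2\Phi(-\sqrt t\,|\Delta_j|/2).\tag{7}$$

Let $p_k$ be the conditional probability of moving to $X_k$. For the slice sampler and MTM respectively,
$$p_k=\Big(1\wedge\beta_k-\max_{j<k}\beta_j\Big)_+,\qquad p_k=\frac{\beta_k}{\max\big\{\beta_k+\sum_{j\ne k}\theta^{k-j}\beta_j,\ 1+\sum_{j\ne k}\theta^{k-j}\beta'_j\big\}}.$$
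Here an empty maximum is zero, and $\beta_j'=w(X'_j)/w(x)$ for the reference points drawn from $X_k$. The vector $X_j'-x$ is centred Gaussian and independent of $Z$, with coordinate variance at least $2\theta^{-j}$. The first two relations in (7) hold for $\beta'_j$ with this vector in place of $\Delta_j$.

Fix $k$ and $u>0$, set $t=\theta^ku$, and let $\theta\to\infty$. For $j>k$, the first relation in (7) shows that $\theta^{k-j}\beta_j$ and $\theta^{k-j}\beta_j'$ tend to zero in probability. For $j<k$, the second relation gives the same conclusion, since $t|\Delta_j|^2$ has the law of $2u\theta^{k-j}\chi_d^2$. For both samplers, therefore, $p_k-1\wedge\beta_k\to0$ in probability.

The vector $\theta^{k/2}\Delta_k$ has the fixed law of $\xi\sim\mathcal N(0,2\mathrm I_d)$, and $0\le p_k\le1$. Hence
$$\mathbb E\big[\theta^k|\Delta_k|^2p_k\big]\longrightarrow\mathbb E\big[|\xi|^2\,2\Phi(-\sqrt u\,|\xi|/2)\big].$$
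By (3), the limit has integral $4$ over $u$. Substituting $t=\theta^ku$ in the $k$th term of the area gives
$$A=\frac14\sum_{k<N}\int_0^\infty\mathbb E\big[\theta^k|\Delta_k|^2p_k\big]\,du.$$
Fatou's lemma yields $\liminf A\ge N-1$, and (i) completes the proof.

**(iii)** Let $k\ge1$ be the smallest integer with $2^k\ge d(1+t)$. Then $k\le N-1$ and $2^k\le2d(1+t)$. Use Lemma 6 with this $k$ at every height $v$, and average over the data. By (7),
$$D_{S_{N,2}}(t)\ge\tfrac14\mathbb E\big[|\Delta_k|^2(1\wedge\beta_k)\big]\ge2^{-k}\,\mathbb E\Big[\chi_d^2\,\Phi\Big(-\sqrt{\chi_d^2/(2d)}\Big)\Big]=2^{-k}d\;\mathbb E\,\Phi\Big(-\sqrt{\chi_{d+2}^2/(2d)}\Big).$$
The map $z\mapsto\Phi(-\sqrt z)$ is convex and decreasing, so the last expectation is at least $\Phi(-\sqrt{3/2})>1/10$. Thus $D_{S_{N,2}}(t)\ge1/\{20(1+t)\}$. $\square$

## C Proof of Theorem 8

### C.1 Technical lemmas

The first lemma is the counterpart of the conservation law on the funnel.

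**Lemma 9.** *For every translation-invariant coupling, $\mathcal E_{P_N}(s)\le24\,\ell^3/(L+1)$.*

*Proof.* Write $r_j=r(X^j)$. In (1), count each pair from the side of its deeper particle:
$$\mathcal E_{P_N}(s)=\frac1N\sum_i\mathbb E_{\Lambda_N}\Big[w(X^i)\sum_{j:\,r_j>r_i}\omega_j\log^2\frac{r_j}{r_i}\Big].\tag{8}$$
Fix $i$, and put $r=r_i$, $\delta_j=|X^j-X^i|$, $u_j=r/(r+\delta_j)$ and $G=\sum_ju_j$. Since $u_i=1$, we have $1\le G\le N$.

For all $j$, we have $r_j\le r+\delta_j$. If $r_j>r$, we also have $r+\delta_j\le2r+r_j\le3r_j$. For such $j$, it follows that $\omega_j\le3u_j/G$ and $\log(r_j/r)\le\log(1/u_j)$. The inner sum in (8) is thus at most $3F(r)$, where
$$F(r)=\frac1G\sum_ju_j\log^2(1/u_j).$$
By translation invariance, $X^i$ is uniform and independent of $(\delta_j)_j$. Therefore
$$(L+1)\,\mathbb E\big[w(X^i)F(r_i)\mid(\delta_j)_j\big]=\int_{e^{-L}}^1F(r)\frac{dr}r+F(e^{-L}).\tag{9}$$

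For $e^{-\ell}\le u\le1$, convexity gives $\log(1/u)\le2\ell(1-u)$, and so $\log^2(1/u)\le2\ell^2(1-u)$. Hence $F\le F_1+F_2$, with
$$F_1=2\ell^2\,\frac{\sum_ju_j(1-u_j)}G,\qquad F_2=\sum_{j:\,u_j<e^{-\ell}}u_j\log^2(1/u_j).$$
Since $r\,\partial_ru_j=u_j(1-u_j)$, we have $F_1=2\ell^2\,r\,\partial_r\log G$. The integral of $F_1$ telescopes:
$$\int_{e^{-L}}^1F_1\,\frac{dr}r\le2\ell^2\log N.$$
Also $F_1\le2\ell^2$ pointwise.

For $F_2$, use $\int_0^{e^{-\ell}}\log^2(1/u)\,du\le5\ell^2e^{-\ell}$ and $Ne^{-\ell}=1/e$. Each summand of $F_2$ is at most this integral, so $F_2\le2\ell^2$. The change of variables $dr/r=du_j/\{u_j(1-u_j)\}$, with $1-u_j\ge1/2$, gives $\int F_2\,dr/r\le4\ell^2$.

Altogether, (9) is at most $2\ell^2\log N+8\ell^2\le8\ell^3$. $\square$

**Lemma 10.** *Under A2, $\mathcal E_R(s)\le C/(L+1)$.*

*Proof.* By linearity, we may fix $\sigma$ and $b$. Let $x'$ be the proposal from $x$, and set $\xi=\log_+\{r(x)/r(x')\}$. Reversibility gives $\mathcal E_R(s)\le\int\mathbb E_x[\xi^2]\,\Pi(dx)$. Moreover, $\xi=0$ unless $r(x)=|x|>e^{-L}$. Writing $r=|x|$, it suffices to show that $\int_0^1\mathbb E_x[\xi^2]\,dr/r\le C$ on each half of the circle.

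The wrapped Gaussian density of $x'$ is at most $1+1/\sigma$. Hence, for integers $j\ge1$,
$$\mathbb E_x[\xi^j]\le(1+1/\sigma)\int_{-r}^r\log^j(r/|y|)\,dy=2\,j!\,r\,(1+1/\sigma).\tag{10}$$
The range $r\le\min(\sigma,1)$ therefore contributes at most $8$.

If $r>\sigma$, then $|x'-x|\le\sigma(1+|Z|)$. On the event $\sigma(1+|Z|)\le r/2$, we have $\xi\le2\sigma(1+|Z|)/r$. The complementary event has probability at most $C(\sigma/r)^6$, by Markov's inequality. By Cauchy–Schwarz and (10) with $j=4$, it contributes at most $C(r/\sigma)^{1/2}(\sigma/r)^3$ to $\mathbb E_x[\xi^2]$. Thus $\mathbb E_x[\xi^2]\le C\sigma^2/r^2$, whose integral against $dr/r$ over $r>\sigma$ is at most $C$. $\square$

**Lemma 11.** *For $0<b\le L$ and $f\in L^2(\Pi)$, let*
$$\mathcal B_b(f)=\iint_{|s(x)-s(x')|\le b}|f(x)-f(x')|^2\,\Pi(dx)\Pi(dx').$$
*Then $\mathrm{Var}_\Pi(f)\le27(L/b)^3\,\mathcal B_b(f)$.*

*Proof.* Split $[0,L]$ into $n=\lceil2L/b\rceil$ equal intervals, so that $2\le n\le3L/b$. Their preimages under $s$ are blocks of mass at least $1/(2n)$. Let $d_k$ be the mean of $|f(x)-f(x')|^2$ for independent draws from blocks $k$ and $k+1$. Then $\mathcal B_b(f)\ge2(2n)^{-2}\sum_kd_k$.

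For independent draws from any two distinct blocks, chaining and Cauchy–Schwarz bound the same mean by $n\sum_kd_k$. This bound also holds within one block, since $d_k$ is at least the variance of $f$ on either of its two blocks. Hence $\mathrm{Var}_\Pi(f)\le\frac n2\sum_kd_k\le n^3\mathcal B_b(f)$. $\square$

### C.2 Proof of part (i)

Write $P=P_N$, and let $f$ be $s$ centred and normalized to unit variance. Since $\mathrm{Var}_\Pi(s)\ge L^2/24$, Lemmas 9 and 10 give
$$\mathcal E_P(f)\le C\ell^3/L^3,\qquad\mathcal E_R(f)\le C/L^3.\tag{11}$$

Let $\rho$ be either a number larger than $\rho(K_N)$ or a total variation rate as in the statement. The functions $f$ and $Pf$ are bounded and centred, so in both cases $\langle f,K_N^kPf\rangle=O(\rho^k)$.

By Lemma 1, $P$ has a square root. Put $B=P^{1/2}R^mP^{1/2}$ and $g=P^{1/2}f$. The operator $B$ is self-adjoint, $\|g\|\le1$, and $\langle g,B^kg\rangle=\langle f,K_N^kPf\rangle$. For even $k$, Jensen's inequality for the spectral measure of $g$ gives $\langle g,Bg\rangle^k\le\langle g,B^kg\rangle$. Therefore
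$$\rho\ge\langle g,Bg\rangle=\|Pf\|^2-\mathcal E_{R^m}(Pf).$$

The spectrum of $P$ lies in $[0,1]$, so $\|Pf\|^2\ge1-2\mathcal E_P(f)$ and $\|f-Pf\|^2\le\mathcal E_P(f)$. Also $\mathcal E_{R^m}\le m\,\mathcal E_R$, because $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$. It follows that
$$\mathcal E_{R^m}(Pf)\le2\mathcal E_{R^m}(f)+4\|f-Pf\|^2\le2m\,\mathcal E_R(f)+4\mathcal E_P(f).$$
Thus $1-\rho\le6\mathcal E_P(f)+2m\,\mathcal E_R(f)$, and (11) gives the bound.

For an arbitrary coupling, translate $w$ and $s$ by a uniform random amount. By (1), the mean Dirichlet form equals that of the randomly translated coupling, which is translation invariant. The bound of Lemma 9 therefore holds for some translate of $\Pi$, and the rest of the proof is unchanged. $\square$

### C.3 Proof of part (ii)

Draw $\zeta$ uniformly in $[-L,2L]$ and set $a=\min(1,e^\zeta)$. Choose an arc of length $2a$ with a uniform centre, and draw the $N$ particles independently and uniformly on it. This coupling is translation invariant and exchangeable, so (1) becomes
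$$\mathcal E_{P_N}(f)=\frac{(N-1)(L+1)}2\;\mathbb E\,\frac{w(X^1)w(X^2)|f(X^1)-f(X^2)|^2}{\sum_k1/r(X^k)}.\tag{12}$$

Put $b=\ell/2$, which is at most $L$. Fix $x,x'$ with $|s(x)-s(x')|\le b$, and let $r$ be the larger of $r(x)$ and $r(x')$. The event $\log(2r)\le\zeta\le\log(2r)+b$ has probability $\ell/(6L)$. On this event,
$$|x-x'|\le a,\qquad 1/r(x)+1/r(x')\le4eN/a.$$
By the first inequality, given $\zeta$, the density of $(X^1,X^2)$ at $(x,x')$ with respect to $\Lambda\otimes\Lambda$ is at least $1/(2a)$.

Given the arc, the other particles are independent of $(X^1,X^2)$ and have Lebesgue density at most $1/(2a)$. With probability at least $1/2$, none lies within $a/(2N)$ of the origin. Moreover,
$$\mathbb E\sum_{k\ge3}\frac{\mathbf 1\{|X^k|>a/(2N)\}}{|X^k|}\le\frac{N(1+\log2N)}a\le\frac{2N\ell}a.$$
By Markov's inequality and a union bound, the denominator in (12) is at most $(8\ell+4e)N/a\le19\ell N/a$ with conditional probability at least $1/4$. Therefore
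$$\mathcal E_{P_N}(f)\ge\frac{(N-1)(L+1)}2\cdot\frac\ell{6L}\cdot\frac12\cdot\frac14\cdot\frac1{19\ell N}\;\mathcal B_b(f)\ge c\,\mathcal B_b(f).$$
Lemma 11 and the positivity of $P_N$ complete the proof. $\square$

### C.4 Proof of part (iii)

Rotate the dyadic partitions of the circle by one common uniform offset. Let $\eta_k$ consist of this offset and the arc of length $2^{2-k}$ that contains $X$. Then $X_k$ is uniform on that arc. Two points at distance at most $2^{1-k}$ share an arc with probability at least $1/2$. At such pairs, the density of $\Gamma_k$ with respect to $\Lambda\otimes\Lambda$ is at least $2^{k-2}$.

Fix $v$ with $\mathbb X_v$ nonempty, and put $a=1/\{(L+1)v\}$. Then $a>e^{-L}$, and $\mathbb X_v$ has diameter at most $\min(2a,1)$. Let $k$ be the largest integer with $2^{1-k}\ge\min(2a,1)$. We have $1\le k\le L/\log2\le N-1$ and $2^{k-2}\ge1/(8a)=(L+1)v/8$. Lemma 6 now gives
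$$\mathcal E_{S_N}(f)\ge\frac{L+1}{64}\iint\min\{w(x),w(x')\}^2\,|f(x)-f(x')|^2\,\Lambda(dx)\Lambda(dx').$$
Since $\min\{w(x),w(x')\}^2=w(x)w(x')e^{-|s(x)-s(x')|}$, the right-hand side is at least $(L+1)\mathcal B_1(f)/(64e)$. Lemma 11 yields $\mathrm{Gap}(S_N)\ge c/L^2$, and $S_N$ is positive semidefinite by Lemma 6. $\square$
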